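\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}

\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\n}{\mathbf n}
\newcommand{\Hdiv}{H^{\mathrm{div}}}
\newcommand{\dv}{\nabla\!\cdot}
\newcommand{\mvl}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\jmp}[1]{[\![#1]\!]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{The variable V-cycle for $\Hdiv$-conforming discontinuous Galerkin
  methods for the Stokes equations:\\ a direct proof and counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Kanschat and Mao stated that the variable V-cycle with vertex patch
  smoothers and inherited interior penalty forms contracts uniformly for
  Raviart--Thomas discretizations of the Stokes equations on convex domains
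  in dimension $d=2,3$. Their statement allows every degree $k$ and every
  mesh of parallelograms or parallelepipeds. We give a direct proof for
  $k\ge1$ on tensor product meshes, and for $k\ge d$ on all of their meshes.
  The multilevel part of the argument is one summation by parts. Some
  restriction is necessary: we show that the statement is false for $k=0$,
  and for $k=1$ on every mesh which is not a tensor product. Only the case
  $d=3$, $k=2$ without tensor product structure remains undecided.
\end{abstract}

\section{Introduction}

Multigrid for the Stokes equations is particularly convenient when the
discrete divergence free spaces are nested, since velocity and pressure can
then be relaxed together and no Schur complement is needed. The
discontinuous Galerkin (DG) method of Cockburn, Kanschat, and
Sch\"otzau~\cite{CKS} has this property. Kanschat and Mao~\cite{KM} combined
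it with the vertex patch smoother of Arnold, Falk, and Winther~\cite{AFW}.
Their main theorem states that the variable V-cycle has a contraction number
independent of the number of levels. This theorem is our subject.

The argument in~\cite{KM} follows Sch\"oberl~\cite{Sch}. It penalizes the
divergence, treats the resulting singularly perturbed problem by Helmholtz
decompositions and level dependent inf-sup constants, identifies the
penalized algorithm with a mixed one, and passes to a limit. We need none of
these steps. The Stokes iteration is block triangular, and its diagonal
blocks are ordinary symmetric V-cycles, one for the pressure and one for the
divergence free velocity. The pressure block takes a few lines.

The difficulty in the velocity block is that all levels inherit the penalty
parameter of the finest level $L$. A discontinuous function on level $j$ may
thus have $2^{L-j}$ times its natural energy. Our proof is a summation by
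parts over the levels in which discontinuous functions meet only the
smoother, whose $2^{L-j}$ steps cancel this factor. All other terms contain
continuous functions, which do not see the penalty.

This requires enough continuous divergence free functions in the finite
element space. We construct them if
\begin{equation}
  \tag{H}\label{H}
  k\ge d,\qquad\text{or}\qquad
  k\ge1\text{ and the coarse mesh is a tensor product mesh.}
\end{equation}
No such hypothesis appears in~\cite{KM}, but the theorem cannot be proved in
the generality stated there. It fails for $k=0$, and for $k=1$ on all other
meshes (Theorem~\ref{thm:false}). Hence, in two dimensions, we prove it in
every case in which it is true. In three dimensions, we leave open the case
$k=2$ on meshes which are not tensor products. The meshes and degrees used
in the experiments of~\cite{KM} satisfy~\eqref{H}.

Bounding the error by the energy released during a sweep is a standard
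device of subspace correction theory~\cite{BPWX}. Its use on the constraint
space of a saddle point problem is developed by Chen~\cite{Chen}, whose work
is closest to ours in method. It assumes a stable decomposition and a
strengthened Cauchy--Schwarz inequality, which the summation by parts
replaces here. The smoothing inequality we use goes back to Braess and
Hackbusch~\cite{BH}. Hong, Kraus, Xu, and Zikatanov~\cite{HKXZ} analyze
variable V-cycles and W-cycles for $\Hdiv$-conforming DG methods with a
separate bilinear form on each level, which is a different algorithm. The
loss caused by inherited penalties was studied by Antonietti, Sarti, and
Verani~\cite{ASV}.

Our interpolation operators adapt known constructions, namely spline
complexes for the Stokes problem~\cite{BFS}, commuting tensor product
interpolants~\cite{BK}, face bubbles~\cite{BR}, and $C^1$ macro
elements~\cite{KST}. The counterexample for $k=1$ rests on the $C^1$ locking
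described by Collin, Sangalli, and Takacs~\cite{CST}.

Sections~\ref{sec:disc} and~\ref{sec:mg} describe the discretization and the
multigrid method. Section~\ref{sec:analysis} contains the main result,
Theorem~\ref{thm:main}, and Section~\ref{sec:counter} the counterexamples.
The appendix is needed only for meshes which are not tensor products.

\section{The Stokes problem and its discretization}
\label{sec:disc}

Let $\Omega\subset\R^d$, $d=2,3$, be a bounded convex domain with a
conforming mesh $\T_0$ of parallelograms or parallelepipeds. The problem is
\begin{equation}
  \label{eq:stokes}
  -\triangle u+\nabla p=f,\quad \dv u=0\quad\text{in }\Omega,
  \qquad u=0\quad\text{on }\partial\Omega .
\end{equation}
Its solution satisfies $\|u\|_{H^2}+\|\nabla p\|\lesssim\|f\|$,
see~\cite{KO,Dauge}. Here and below, $\|\cdot\|$ and $(\cdot,\cdot)$ refer
to $L^2$.

Uniform refinement yields meshes $\T_\ell$ with sets of faces $\F_\ell$ and
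sizes $h_\ell=2^{-\ell}h_0$ for $\ell\le L$. We call $\T_0$ a \emph{tensor
product mesh} if all its cells have the same $d$ edge directions. After a
linear change of variables, $\Omega$ is then a box and $\T_0$ is a product
of partitions of intervals. A hexagon cut into three rhombi is not of this
type. Constants hidden in $\lesssim$ may depend on $\T_0$, $k$, and the
parameters $\overline\sigma$ and $\eta$ below, but not on any level. Up to
translation and dilation, the meshes contain only finitely many
configurations of neighboring cells. This justifies all arguments ``by
scaling''.

If $t_1,\dots,t_d$ are the edge vectors of a cell at its vertex $\nu$, we
use the coordinates $x=\nu+\sum x_it_i$ with $x_i\in[0,1]$, and write
$\partial_i=\partial/\partial x_i$. The Raviart--Thomas space $V_\ell\subset
\Hdiv_0(\Omega)$ consists of the fields which on each cell have the form
$\sum v_it_i$, with $v_i$ of degree $k+1$ in $x_i$ and degree $k$ in the
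other variables. The space $Q_\ell\subset L^2_0(\Omega)$ consists of the
piecewise polynomials of degree $k$ in each variable. We set
\[
  X_\ell=V_\ell\times Q_\ell,\qquad V_\ell^0=\{v\in V_\ell:\dv v=0\}.
\]

We use two standard exactness properties~\cite{Hip,CMO}. Let $D$ be a union
of cells. If its interior is connected, the divergence maps the fields in
$V_\ell$ supported in $D$ onto the functions in $Q_\ell$ supported in $D$.
If $D$ is homeomorphic to a ball, every field in $V_\ell^0$ supported in $D$
is the curl of a Lagrange ($d=2$) or N\'ed\'elec ($d=3$) finite element
function on $D$ with vanishing (tangential) trace.

\subsection{Discontinuous Galerkin discretization}

Let $\mvl{\cdot}$ be the average and $\jmp v=v_1\otimes\n_1+v_2\otimes\n_2$
the jump on a face, both one-sided on the boundary. Put
$\sigma=\overline\sigma/h_L$ on interior faces and
$\sigma=2\overline\sigma/h_L$ on boundary faces, and
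\begin{gather*}
  a(u,v)=(\nabla u,\nabla v)_{\T_L}
  -\langle\mvl{\nabla u},\jmp v\rangle_{\F_L}
  -\langle\mvl{\nabla v},\jmp u\rangle_{\F_L}
  +\langle\sigma\jmp u,\jmp v\rangle_{\F_L},\\
  \mathcal A\bigl((u,p),(v,q)\bigr)=a(u,v)+(p,\dv v)-(q,\dv u).
\end{gather*}
As in~\cite{KM}, the operator $\mathcal A_\ell$ on level $\ell$ is given by
the restriction of this one form to $X_\ell$. The constant $\overline\sigma$
is fixed so large that~\cite{Arnold}
\begin{equation}
  \label{eq:norm}
  \|v\|_a^2:=a(v,v)\simeq\|\nabla v\|_{\T_L}^2+h_L^{-1}\|\jmp v\|_{\F_L}^2
  \qquad\forall v\in V_L .
\end{equation}

\subsection{The conforming subspace}

Let $V_j^c=V_j^0\cap H^1_0(\Omega;\R^d)$. Inverse estimates give
\begin{equation}
  \label{eq:inverse}
  \|v\|_a^2\lesssim 2^{L-j}h_j^{-2}\|v\|^2\quad\forall v\in V_j,
  \qquad\qquad
  \|v\|_a^2\lesssim h_j^{-2}\|v\|^2\quad\forall v\in V_j^c .
\end{equation}
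Hypothesis~\eqref{H} enters only through the next statement. By the flux of
$v$ through a face $F$ we mean $\int_Fv\cdot\n$.

\begin{proposition}
  \label{prop:J}
  Assume~\eqref{H}. For $0\le j\le L$, there are linear maps $J_j$ with
  values in $V_j^c$, defined on $V_L^0$ and on the divergence free fields
  $z\in H^2\cap H^1_0$, such that $J_j=0$ for $j<3$ and
  \begin{enumerate}
  \item[(i)] $v$ and $J_jv$ have the same flux through each face of
    $\T_{j-3}$, if $j\ge3$;
  \item[(ii)] $\|J_jv\|^2\lesssim2^{\ell-j}\|v\|^2$ for $v\in V_\ell^0$ and
    $\ell\ge j$;
  \item[(iii)] $\|\nabla(z-J_jz)\|\lesssim h_j\|z\|_{H^2}$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  The case $j<3$ is trivial. Let $j\ge3$ and $h=h_j$. For $T\in\T_{j-3}$,
  let $\omega_T$ be the union of the cells of $\T_{j-3}$ touching $T$. Let
  $\mathbb P_T$ be the space of affine divergence free fields which vanish
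  on all boundary faces touching $T$. It suffices to construct a map $J$
  into $V_j^c$ which satisfies~(i) and is given on $T$ by a linear formula
  in $v|_{\omega_T}$ with
  \begin{equation}
    \label{eq:local}
    \|Jv\|_T^2\lesssim\|v\|_{\omega_T}^2
    +h\!\!\sum_{F\in\F_{j-3},\,F\subset\omega_T}\!\!\|v\cdot\n\|_F^2,
    \qquad Jq=q\text{ on }T\quad\forall q\in\mathbb P_T .
  \end{equation}
  Indeed, (ii) then follows from the discrete trace inequality on $\T_\ell$.
  For (iii), consider the divergence free fields in $H^2(\omega_T)$ which
  vanish on the boundary faces touching $T$. On this space, the $H^2$
  seminorm has the kernel $\mathbb P_T$. By compactness and scaling, some
  $q\in\mathbb P_T$ satisfies
  $\|z-q\|_{\omega_T}+h\|\nabla(z-q)\|_{\omega_T}\lesssim
  h^2|z|_{H^2(\omega_T)}$. Now apply~\eqref{eq:local} and the trace and
  inverse inequalities to $z-Jz=(z-q)-J(z-q)$.

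  We construct $J$ here for tensor product meshes and $k\ge1$, and in the
  appendix for $k\ge d$. We may assume that $\Omega$ is a box. Let
  $s_0<\dots<s_n$ be the nodes of $\T_{j-3}$ in one direction. For a
  function $g$ of one variable and $0<i<n$, let $\lambda_i(g)$ be the value
  at $s_i$ of the best affine approximation of $g$ in $L^2(s_{i-1},s_i)$.
  Set $\lambda_0=\lambda_n=0$. Let $\pi g$ be the continuous function with
  the nodal values $\lambda_i(g)$ which on each interval is affine on both
  halves and has the same mean as $g$. Put
  $\Pi g(s)=g(s_0)+\int_{s_0}^s\pi g'$, so that
  \[
    (\Pi g)'=\pi g',\qquad \Pi g(s_i)=g(s_i).
  \]
  Define $(Jv)_i$ by applying $\Pi$ to $v_i$ in the variable $x_i$ and $\pi$
  in the other variables.

  Then $Jv$ is a continuous Raviart--Thomas field of degree one. It vanishes
  on $\partial\Omega$, satisfies~(i), and has the divergence
  $(\pi\otimes\dots\otimes\pi)\dv v=0$. Both $\pi$ and $\Pi$ are local, and
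  the bound in~\eqref{eq:local} follows after integrating by parts in
  $\lambda_i(g')$. On an interior interval, they reproduce affine functions.
  If $T$ touches a boundary plane $x_i=\text{const}$, then $q\in\mathbb P_T$
  vanishes on this plane, and so does $\partial_iq_i$ because $\dv q=0$.
  This matches $\lambda_0=\lambda_n=0$, and thus $Jq=q$ on $T$ in all cases.
\end{proof}

The usual duality argument now gives an estimate without the factor
$2^{L-j}$.

\begin{lemma}
  \label{lem:dual}
  Assume~\eqref{H}. If $w\in V_L^0$ is $a$-orthogonal to $V_j^0$, then
  $\|w\|\lesssim h_j\|w\|_a$.
\end{lemma}

\begin{proof}
  Let $z$ be the velocity solving~\eqref{eq:stokes} with $f=w$, and let
  $y=z-J_jz$. Since $w$ is orthogonal to gradients and $a$ is consistent,
  $\|w\|^2=a(z,w)=a(y,w)$. The field $y$ has no jumps. Hence the trace
  inequality and~\eqref{eq:norm} yield
  \[
    a(y,w)\lesssim\bigl(\|\nabla y\|+h_L\|\nabla^2y\|_{\T_j}\bigr)\|w\|_a .
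  \]
  An inverse estimate for $\nabla J_jz$ minus the cell means of $\nabla z$
  gives $\|\nabla^2y\|_{\T_j}\lesssim h_j^{-1}\|\nabla y\|+\|z\|_{H^2}$.
  By~(iii), the bracket is $\lesssim h_j\|z\|_{H^2}\lesssim h_j\|w\|$.
\end{proof}

\section{Multigrid method}
\label{sec:mg}

\subsection{The V-cycle algorithm}

Fix an integer $m\ge1$ and let $m(\ell)=2^{L-\ell}m$. The variable V-cycle
starts from $\mathcal B_0=\mathcal A_0^{-1}$. For $\ell\ge1$, the operator
$\mathcal B_\ell$ performs $m(\ell)$ steps with a smoother $\mathcal R_\ell$
from the initial guess zero, then one coarse grid correction with
$\mathcal B_{\ell-1}$, and then $m(\ell)$ further smoothing steps. Grid
transfer is by inclusion and its transpose. We study the error operator
$\mathcal E=\mathcal I-\mathcal B_L\mathcal A_L$.

\subsection{Overlapping Schwarz smoothers}

The patch $\Omega_{\ell,\nu}$ is the union of the cells of $\T_\ell$
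containing the vertex $\nu$. An index $\ell,\nu$ on a space denotes the
subspace of functions supported in this patch. Let $\mathcal P_{\ell,\nu}$
and $\mathcal P_0$ be the Ritz projections with respect to $\mathcal A$ from
$X_L$ onto $X_{\ell,\nu}$ and $X_0$. The smoother is
$\mathcal R_\ell=\eta\sum_\nu\mathcal P_{\ell,\nu}\mathcal A_\ell^{-1}$. We
assume throughout that
\[
  0<\eta\le1/N,
\]
where $N$ bounds the number of patches touching any given patch of the same
level, itself included. This number depends only on $\T_0$. Since the forms
are inherited, the recursion unfolds to
\begin{equation}
  \label{eq:product}
  \mathcal E=\mathcal K_L\cdots\mathcal K_1\mathcal K_0
  \mathcal K_1\cdots\mathcal K_L,\qquad
  \mathcal K_0=\mathcal I-\mathcal P_0,\qquad
  \mathcal K_\ell=\Bigl(\mathcal I-\eta\sum_\nu\mathcal P_{\ell,\nu}
  \Bigr)^{m(\ell)}.
\end{equation}

\begin{lemma}
  \label{lem:split}
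  Let $j\ge1$ and $v\in V_j^0$. If $j\ge4$, assume that $v$ has zero flux
  through each face of $\T_{j-4}$. Then $v=\sum_\nu v_\nu$ with
  $v_\nu\in V_{j,\nu}^0$ and $\sum_\nu\|v_\nu\|^2\lesssim\|v\|^2$.
\end{lemma}

\begin{proof}
  Suppose first that $v$ is supported in a set $D$ which is either $\Omega$,
  with $j\le3$, or consists of one or two adjacent cells of $\T_{j-4}$.
  Write $v$ as the curl of a finite element potential on $D$ and expand the
  potential in the nodal basis. Each basis function is supported in a patch,
  which gives a splitting within $D$. The bound follows by scaling.

  Now let $j\ge4$ and let $F$ be an interior face of $\T_{j-4}$. Take the
  field in $V_j$ whose degrees of freedom are those of $v$ on $F$ and zero
  elsewhere. Its divergence has mean zero on both adjacent cells $T,T'$ of
  $\T_{j-4}$, so it can be removed by fields supported in $T$ and in $T'$.
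  This gives $v_F\in V_j^0$ supported in $T\cup T'$, with
  $v_F\cdot\n=v\cdot\n$ on $F$ and $\|v_F\|\lesssim\|v\|_{T\cup T'}$. The
  remainder $v-\sum_Fv_F$ has zero normal trace on $\F_{j-4}$, so it is a
  sum of fields in $V_j^0$ supported in single cells of $\T_{j-4}$. Apply
  the first case to all these pieces, whose supports have bounded overlap.
\end{proof}

\section{Convergence analysis}
\label{sec:analysis}

Let $u^0$ denote the $a$-orthogonal projection of $u\in V_L$ onto $V_L^0$.

\begin{theorem}
  \label{thm:main}
  Let $\Omega$ be convex, assume~\eqref{H}, and let $0<\eta\le1/N$. There is
  $\delta<1$, independent of $L$ and $m$, with the following properties.
  \begin{enumerate}
  \item[(a)] If $\dv u=0$ and $(\hat u,\hat p)=\mathcal E(u,p)$, then
    $\dv\hat u=0$ and $\|\hat u\|_a\le\delta\|u\|_a$.
  \item[(b)] All eigenvalues of $\mathcal E$ on $X_L$ lie in $[0,\delta]$.
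    Moreover, $\mathcal E$ is a contraction on $X_L$ with contraction number
    $(1+\delta)/2$ in the norm $\|\dv u\|+\tau\|u^0\|_a+\tau^2\|p\|$, for a
    weight $\tau>0$ which may depend on $L$ and $m$.
  \end{enumerate}
\end{theorem}

The theorem in~\cite{KM} does not name a norm. Its proof works with
$a(u,u)+\varepsilon\|p\|^2$ on the subspace $\dv u=\varepsilon p$ and lets
$\varepsilon\to0$, which leads to statement~(a). Statement~(b) adds the
pressure and arbitrary initial guesses.

\begin{proof}
  Let $(\tilde u,\tilde p)$ be the Ritz projection of $(u,p)$ onto one of
  the spaces $\tilde V\times\tilde Q$ in~\eqref{eq:product}. Since
  $\dv\tilde V=\tilde Q$, the defining equations show the following.
  \begin{itemize}
  \item The function $\dv\tilde u$ is the $L^2$-projection of $\dv u$ onto
    $\tilde Q$.
  \item If $\dv u=0$, then $\tilde u$ is the $a$-orthogonal projection of
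    $u$ onto $\tilde V\cap V_L^0$.
  \item If $u=0$, then $\tilde u=0$ and $\tilde p$ is the $L^2$-projection
    of $p$ onto $\tilde Q$.
  \end{itemize}
  In the coordinates $(\dv u,u^0,p)$, we therefore have
  \begin{equation}
    \label{eq:block}
    \mathcal E=\begin{pmatrix}E_Q&0&0\\ *&E_V&0\\ *&*&E_Q\end{pmatrix}.
  \end{equation}
  Here $E_Q$ is the product~\eqref{eq:product} formed with the
  $L^2$-projections onto $Q_{\ell,\nu}$ and $Q_0$, and $E_V$ is the product
  formed with the $a$-orthogonal projections onto $V_{\ell,\nu}^0$ and
  $V_0^0$. By Propositions~\ref{prop:Q} and~\ref{prop:V} below, both are
  self-adjoint with spectrum in $[0,\delta]$. This proves~(a) and the claim
  on the eigenvalues. In the weighted norm, the off-diagonal blocks
  contribute $O(\tau)$, which completes~(b).
\end{proof}

\subsection{One sweep through the levels}
\label{sec:sweep}

In this subsection, $H_\ell$ stands either for $Q_\ell$ with the $L^2$ inner
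product or for $V_\ell^0$ with $a(\cdot,\cdot)$. We write
$\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm,
and $P_\ell$, $P_{\ell,\nu}$ for the orthogonal projections from $H_L$ onto
$H_\ell$, $H_{\ell,\nu}$. The diagonal block in question is
$E=K_L\cdots K_0\cdots K_L$, where
\[
  K_0=I-P_0,\qquad K_\ell=(I-S_\ell)^{m(\ell)},\qquad
  S_\ell=\eta\sum_\nu P_{\ell,\nu}.
\]
Spaces on patches which do not touch are orthogonal. Hence
$|S_\ell v|^2\le\eta N\langle S_\ell v,v\rangle$, and $0\le S_\ell\le I$.

Given $e\in H_L$, we follow the error down to the coarsest level and record
the energy released on each level:
\[
  e_L=e,\qquad e_{\ell-1}=K_\ell e_\ell,\qquad
  \rho_\ell=\bigl(|e_\ell|^2-|e_{\ell-1}|^2\bigr)^{1/2},\qquad
  \ell=L,\dots,0 .
\]
We decompose the final error into the components
$w_\ell=(P_\ell-P_{\ell-1})e_{-1}$ for $1\le\ell\le L$.

\begin{lemma}
  \label{lem:sweep}
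  For $\ell\ge1$ and all $v_\nu\in H_{\ell,\nu}$,
  \begin{align}
    \label{eq:step}
    |e_\ell-e_{\ell-1}|&\le\rho_\ell,\\
    \label{eq:smooth}
    \Bigl\langle e_{\ell-1},\sum_\nu v_\nu\Bigr\rangle
    &\le\rho_\ell\Bigl(\frac1{2\eta\,m(\ell)}\sum_\nu|v_\nu|^2\Bigr)^{1/2},\\
    \label{eq:w}
    |w_\ell|^2&=\langle e_{\ell-1},w_\ell\rangle .
  \end{align}
  If $\sum_\ell|w_\ell|^2\le C\sum_\ell\rho_\ell^2$ for every $e$, then
  $0\le E\le\frac C{1+C}I$.
\end{lemma}

\begin{proof}
  For $s\in[0,1]$ and $\kappa=(1-s)^{m(\ell)}$, we have
  $(1-\kappa)^2\le1-\kappa^2$ and
  \[
    1-\kappa^2=s\sum_{0\le i<2m(\ell)}(1-s)^i\ge2m(\ell)\,s\kappa^2 .
  \]
  Applied to the eigenvalues of $S_\ell$, these inequalities
  give~\eqref{eq:step} and
  $2\eta\,m(\ell)\sum_\nu|P_{\ell,\nu}e_{\ell-1}|^2\le\rho_\ell^2$. The
  latter implies~\eqref{eq:smooth} by Cauchy--Schwarz. All corrections after
  level $\ell$ lie in $H_{\ell-1}$. Thus $e_{-1}-e_{\ell-1}$ is orthogonal
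  to $w_\ell$, which proves~\eqref{eq:w}. Finally, $P_0e_{-1}=0$ gives
  \[
    \langle Ee,e\rangle=|e_{-1}|^2=\sum_\ell|w_\ell|^2
    \le C\sum_\ell\rho_\ell^2=C\bigl(|e|^2-|e_{-1}|^2\bigr).\qedhere
  \]
\end{proof}

\subsection{The pressure}

\begin{proposition}
  \label{prop:Q}
  There holds $0\le E_Q\le(1+2\eta)^{-1}I$.
\end{proposition}

\begin{proof}
  The function $w_\ell$ has mean zero on each cell of $\T_{\ell-1}$, and
  such a cell is the patch of its midpoint in $\T_\ell$. Take the
  restrictions of $w_\ell$ to these cells as the $v_\nu$
  in~\eqref{eq:smooth}. With~\eqref{eq:w}, we get
  $\|w_\ell\|^2\le\rho_\ell^2/(2\eta)$, and Lemma~\ref{lem:sweep} applies.
\end{proof}

\subsection{The divergence free velocity}

\begin{proposition}
  \label{prop:V}
  Under~\eqref{H}, there holds $0\le E_V\le\delta I$ with $\delta<1$
  independent of $L$ and $m$.
\end{proposition}

\begin{proof}
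  Fix $\ell\ge1$. Put $c_\ell=w_\ell$ and $c_j=J_jw_\ell$ for $j<\ell$, so
  that $c_0=0$. Since $w_\ell$ is $a$-orthogonal to $V_{\ell-1}^0$,
  Proposition~\ref{prop:J}(ii) and Lemma~\ref{lem:dual} give
  \begin{equation}
    \label{eq:decay}
    h_j^{-1}\|c_j\|\lesssim2^{(j-\ell)/2}h_\ell^{-1}\|w_\ell\|
    \lesssim2^{(j-\ell)/2}\|w_\ell\|_a,\qquad j\le\ell .
  \end{equation}
  By~\eqref{eq:w} and summation by parts,
  \[
    \|w_\ell\|_a^2=a(e_{\ell-1},c_\ell)
    =\sum_{j=1}^{\ell}a(e_{j-1},c_j-c_{j-1})
    +\sum_{j=1}^{\ell-1}a(e_j-e_{j-1},c_j).
  \]
  By Proposition~\ref{prop:J}(i), the differences $c_j-c_{j-1}$ satisfy the
  assumption of Lemma~\ref{lem:split}. Hence~\eqref{eq:smooth} and the first
  estimate in~\eqref{eq:inverse} yield
  \[
    a(e_{j-1},c_j-c_{j-1})\lesssim
    \rho_j\Bigl(\frac{2^{L-j}}{m(j)}\Bigr)^{1/2}h_j^{-1}\|c_j-c_{j-1}\|
    \le\rho_jh_j^{-1}\|c_j-c_{j-1}\| .
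  \]
  In the second sum, $c_j$ is conforming. Hence~\eqref{eq:step} and the
  second estimate in~\eqref{eq:inverse} yield
  \[
    a(e_j-e_{j-1},c_j)\lesssim\rho_jh_j^{-1}\|c_j\| .
  \]
  Inserting~\eqref{eq:decay}, we obtain
  \[
    \|w_\ell\|_a\lesssim\sum_{j=1}^\ell2^{(j-\ell)/2}\rho_j .
  \]
  Young's convolution inequality gives
  $\sum_\ell\|w_\ell\|_a^2\lesssim\sum_j\rho_j^2$, and
  Lemma~\ref{lem:sweep} concludes the proof.
\end{proof}

\section{Counterexamples}
\label{sec:counter}

This section is not used in the proof of Theorem~\ref{thm:main}. It shows
that~\eqref{H} cannot be dropped.

\begin{theorem}
  \label{thm:false}
  Let $k=0$, or let $k=1$ and suppose that $\T_0$ is not a tensor product
  mesh. For any fixed $m\ge1$ and $0<\eta\le1/N$, the spectral radius of
  $\mathcal E$ tends to one as $L\to\infty$. Hence $\mathcal E$ is not a
  uniform contraction in any choice of norms.
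\end{theorem}

\begin{proof}
  Neither~\eqref{eq:block} nor Section~\ref{sec:sweep} uses~\eqref{H}. It
  thus suffices to find $u\in V_L^0$ with $\|u\|_a\gtrsim1$ and
  $\|u-K_0\cdots K_Lu\|_a\to0$. We allow constants to depend on $m$.

  \emph{Step 1: the patch spaces contain no conforming field.} Let
  $v\in V_{\ell,\nu}^0$ have no jumps. On each cell of the patch, in
  coordinates based at $\nu$, it vanishes on the faces $x_i=1$. As
  $\dv v=0$, also $\partial_iv_i$ vanishes on $x_i=1$. For $k\le1$ this
  forces $v_i=\alpha_i(1-x_i)\prod_l(1-x_l)$, and then $\dv v=0$ means
  $\sum_i\alpha_i=0$. Note that $v(\nu)=\sum_i\alpha_it_i$. If
  $\nu\in\partial\Omega$, then $v(\nu)=0$. Otherwise, $v(\nu)$ points into
  some cell. There all $\alpha_i\ge0$, and again $v(\nu)=0$. Thus $v=0$ on
  every cell. By scaling and~\eqref{eq:norm}, we conclude that
  \begin{equation}
    \label{eq:rigid}
    \|v\|^2\lesssim h_\ell\|\jmp v\|_{\F_\ell}^2\lesssim h_\ell h_L\|v\|_a^2
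    \qquad\forall v\in V_{\ell,\nu}^0 .
  \end{equation}

  \emph{Step 2: there is an interior face $F=\{x_d=0\}$ on which $c\cdot\n$
  is affine in $x_1$ for all $c\in\bigcup_\ell V_\ell^c$.} For $k=0$, any
  interior face of $\T_1$ will do, since $c\cdot\n$ is continuous and
  piecewise constant on it. For $k=1$, there are cells $T,T'\in\T_0$ with a
  common face $F$ whose transversal edge vectors are not parallel, say
  $t_d'=\sum_ib_it_i$ with $b_1\ne0$. Let $c_i$ and $c_i'$ be the components
  of $c$ in the two cells. The function
  $\partial_1c_1=-\sum_{i>1}\partial_ic_i$ does not jump across the mesh
  planes $x_1=\text{const}$ in $T$, because the derivatives on the right are
  tangential to them. So $c_1$ is $C^1$ in $x_1$, and likewise $c_1'$. On
  $F$ we have $c_1=c_1'+b_1c_d'$. Therefore $c_d'|_F$ is $C^1$ and piecewise
  affine in $x_1$, hence affine in $x_1$. The same holds for its multiple
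  $c\cdot\n$.

  \emph{Step 3: a load which the conforming fields do not see.} Let $T,T'$
  be the cells adjacent to $F$. Take a smooth $\varphi$ with compact support
  in the interior of $T\cup T'$ and $\varphi|_F\ne0$. Let
  $f=\nabla\partial_1^2\varphi$ on $T$ and $f=0$ elsewhere. For divergence
  free $v$, we have $(f,v)=\int_F\partial_1^2\varphi\;v\cdot\n$. This
  vanishes for $v\in V_\ell^c$ by Step~2, but not for the smooth divergence
  free field
  $z=(\partial_1^2\varphi)\,t_d-(\partial_1\partial_d\varphi)\,t_1$. Define
  $u\in V_L^0$ by
  \[
    a(u,v)=(f,v)\qquad\forall v\in V_L^0 .
  \]
  The Raviart--Thomas interpolants of $z$ lie in $V_L^0$, have bounded
  energy, and converge to $z$ in $L^2$. Testing with them gives
  $\|u\|_a\gtrsim1$ for large $L$.

  \emph{Step 4: no level reduces $u$.} For $\ell\ge1$, the inequality
  $(1-(1-s)^n)^2\le ns$ on $[0,1]$ and~\eqref{eq:rigid} give
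  \[
    \|(I-K_\ell)u\|_a^2\le\eta\,m(\ell)\sum_\nu\|P_{\ell,\nu}u\|_a^2
    \lesssim2^{L-\ell}h_\ell h_L\|f\|^2=h_\ell^2\|f\|^2 .
  \]
  Now fix $\ell\ge0$. On the finite dimensional space $V_\ell^0$, the
  functional $(f,\cdot)$ vanishes on the kernel of the jump seminorm. Thus
  $|(f,v)|\le C_\ell\|\jmp v\|_{\F_\ell}\lesssim C_\ell h_L^{1/2}\|v\|_a$
  with $C_\ell$ independent of $L$. It follows that
  $\|(I-K_\ell)u\|_a\le\|P_\ell u\|_a\to0$ as $L\to\infty$. Since
  $I-K_0\cdots K_L=\sum_\ell K_0\cdots K_{\ell-1}(I-K_\ell)$ and
  $\sum_\ell h_\ell<\infty$, dominated convergence gives
  \[
    \|u-K_0\cdots K_Lu\|_a\le\sum_{\ell=0}^L\|(I-K_\ell)u\|_a\to0 .\qedhere
  \]
\end{proof}

The proof in~\cite{KM} does not distinguish between degrees, so it must
contain a gap. One occurs in Proposition~2.2 of the arXiv version. It
asserts that every $u\in V_\ell$ splits into patch functions, without a
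coarse component, with an energy bound independent of the level. Patch
functions satisfy $\|v\|\lesssim h_\ell\|v\|_a$, so this fails for slowly
varying $u$.

\section{Conclusions}

Under~\eqref{H}, uniform convergence of the variable V-cycle follows from a
triangular structure, a conforming interpolant, and a summation by parts.
The doubling of the smoothing steps compensates for the inherited penalty on
the patches. It does not compensate for a shortage of conforming divergence
free fields when $k\le1$. In two dimensions, \eqref{H} is necessary and
sufficient. In three dimensions, we have neither a proof nor a
counterexample for $k=2$ on meshes which are not tensor products.

\appendix
\section{Proof of Proposition~\ref{prop:J} for general meshes}

Let $k\ge d$. We construct $c=Jv$ with~(i) and~\eqref{eq:local}. Cells,
faces, edges, and vertices are those of $\T_{j-3}$, and splines on $[0,1]$
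have the knots $i/8$.

Choose a $C^{d-1}$ spline $\zeta$ of degree $d$ with $\zeta(s)=s$ near $0$
and $\zeta=0$ near $1$. This is possible because the powers $(s-i/8)^d$ with
$1\le i\le d+1$ span the polynomials of degree $d$. The function
$\theta(s)=1-s+\zeta(s)-\zeta(1-s)$ equals $1$ near $0$ and $0$ near $1$.
The Hermite interpolant
\[
  g(0)\theta(s)+g'(0)\zeta(s)+g(1)\theta(1-s)-g'(1)\zeta(1-s)
\]
reproduces affine functions $g$. Let $\beta$ be a $C^{d-1}$ B-spline of
degree $d$ which vanishes near both ends, scaled to have integral one.

\emph{Step 1: vertices.} Let $q_\nu$ be the $L^2(\Omega_{j-3,\nu})$-projection
of $v$ onto the affine divergence free fields which vanish on all boundary
faces containing $\nu$. On a cell $T$, set
\[
  c=\sum_{\nu\in T}\Bigl(q_\nu(\nu)\prod_l\theta(x_l)
  +\sum_i(\nabla q_\nu)t_i\;\zeta(x_i)\prod_{l\ne i}\theta(x_l)\Bigr),
\]
where each term uses the coordinates based at $\nu$. The trace on a face
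depends only on the values and tangential derivatives of the $q_\nu$ at the
vertices of this face. So $c$ is continuous and vanishes on
$\partial\Omega$. Near $\nu$, it equals $q_\nu$ and is divergence free.

\emph{Step 2: edges, only for $d=3$.} Let $\Gamma$ be the edge from $\nu$ to
$\mu=\nu+t_1$, and let $g(x_1)$ be the trace of $c$ on it. In each adjacent
cell, for small $x_2$ and $x_3$, the field of Step~1 is
\[
  c=g(x_1)+G(x_1)(x_2t_2+x_3t_3),\qquad
  G(x_1)=\theta(x_1)\nabla q_\nu+\theta(1-x_1)\nabla q_\mu .
\]
The $C^1$ cubic spline $b=g'-Gt_1$ vanishes near both ends. It vanishes
identically if $\Gamma\subset\partial\Omega$. Fix a unit vector $r\perp t_1$
and put $M=|t_1|^{-2}\bigl(b\,t_1^T-(b\cdot t_1)\,rr^T\bigr)$. Then $M$ has
trace zero and $Mt_1=b$. In each cell adjacent to $\Gamma$, add to $c$ the
field
\[
  M(x_1)\bigl(\zeta(x_2)\theta(x_3)\,t_2+\theta(x_2)\zeta(x_3)\,t_3\bigr).
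\]
It is continuous across the faces containing $\Gamma$. It vanishes near the
other faces of the cell, and thus near all other edges. After this has been
done for all edges, we have $\nabla c=G+M$ on $\Gamma$ from every adjacent
cell. Hence $\dv c=0$ on all edges.

\emph{Step 3: faces.} For each interior face $\{x_1=0\}$ with normal $\n$,
add the same multiple of $\theta(x_1)\prod_{l>1}\beta(x_l)\,\n$ in both
adjacent cells. Choose it so that $c$ and $v$ have the same flux through
this face. The added field is continuous. It vanishes near the other faces
and near all $(d-2)$-dimensional faces of the two cells.

\emph{Step 4: cells.} Let $\Sigma$ be the space of continuous splines of
degree $d$. On a cell $T$, the components of $c$ are tensor product $C^1$
splines of degree $d$. So $\dv c$ belongs to $\Sigma^{\otimes d}$. It has
mean zero by Step~3 and vanishes on the $(d-2)$-dimensional faces of $T$.

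Choose a basis of $\Sigma$ consisting of $\beta$ and of functions with mean
zero, such that all of them vanish at both ends except for $\psi_0$, which
is nonzero only at the end $0$, and $\psi_1$, which is nonzero only at the
end $1$. Expand $\dv c$ in the product basis. By the two properties just
stated, $\beta\otimes\dots\otimes\beta$ does not occur, and neither does any
product with two or more factors from $\{\psi_0,\psi_1\}$. In each remaining
product, select the factor $\psi_0$ or $\psi_1$ if there is one, and
otherwise any factor with mean zero. If its variable is $x_i$, replace it by
its antiderivative vanishing at both ends, and multiply the product by
$t_i$. The result is a continuous Raviart--Thomas field of degree $d$ on
$\T_j$ which vanishes on $\partial T$ and has the given product as its
divergence. Subtracting the corresponding combination of these fields from
$c$, we obtain $Jv\in V_j^c$ with~(i).

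On $T$, the field $Jv$ depends linearly on the $q_\nu$ at the vertices of
$T$ and on the fluxes of $v$ through the faces of $T$. The bound
in~\eqref{eq:local} follows by scaling. If $v=q\in\mathbb P_T$ on
$\omega_T$, then all these $q_\nu$ equal $q$. Step~1 is then tensor product
Hermite interpolation of $q$ and reproduces it, and Steps~2 to~4 add nothing
on $T$. This proves~\eqref{eq:local}.\qed

\begin{thebibliography}{99}\small

\bibitem{ASV} P.~F. Antonietti, M.~Sarti, and M.~Verani. Multigrid
  algorithms for $hp$-discontinuous Galerkin discretizations of elliptic
  problems. \emph{SIAM J. Numer. Anal.} 53 (2015), 598--618.

\bibitem{Arnold} D.~N. Arnold. An interior penalty finite element method
  with discontinuous elements. \emph{SIAM J. Numer. Anal.} 19 (1982),
  742--760.

\bibitem{AFW} D.~N. Arnold, R.~S. Falk, and R.~Winther. Preconditioning in
  $H(\mathrm{div})$ and applications. \emph{Math. Comp.} 66 (1997),
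  957--984.

\bibitem{BR} C.~Bernardi and G.~Raugel. Analysis of some finite elements for
  the Stokes problem. \emph{Math. Comp.} 44 (1985), 71--79.

\bibitem{BK} F.~Bonizzoni and G.~Kanschat. $H^1$-conforming finite element
  cochain complexes and commuting quasi-interpolation operators on Cartesian
  meshes. arXiv:2010.00524.

\bibitem{BH} D.~Braess and W.~Hackbusch. A new convergence proof for the
  multigrid method including the V-cycle. \emph{SIAM J. Numer. Anal.} 20
  (1983), 967--975.

\bibitem{BPWX} J.~H. Bramble, J.~E. Pasciak, J.~Wang, and J.~Xu. Convergence
  estimates for multigrid algorithms without regularity assumptions.
  \emph{Math. Comp.} 57 (1991), 23--45.

\bibitem{BFS} A.~Buffa, C.~de~Falco, and G.~Sangalli. Isogeometric analysis:
  stable elements for the 2D Stokes equation. \emph{Internat. J. Numer.
  Methods Fluids} 65 (2011), 1407--1422.

\bibitem{Chen} L.~Chen. Multigrid methods for constrained minimization
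  problems and application to saddle point problems. arXiv:1601.04091.

\bibitem{CMO} S.~H. Christiansen, H.~Z. Munthe-Kaas, and B.~Owren. Topics in
  structure-preserving discretization. \emph{Acta Numer.} 20 (2011), 1--119.

\bibitem{CKS} B.~Cockburn, G.~Kanschat, and D.~Sch\"otzau. A note on
  discontinuous Galerkin divergence-free solutions of the Navier--Stokes
  equations. \emph{J. Sci. Comput.} 31 (2007), 61--73.

\bibitem{CST} A.~Collin, G.~Sangalli, and T.~Takacs. Analysis-suitable $G^1$
  multi-patch parametrizations for $C^1$ isogeometric spaces. \emph{Comput.
  Aided Geom. Design} 47 (2016), 93--113.

\bibitem{Dauge} M.~Dauge. Stationary Stokes and Navier--Stokes systems on
  two- or three-dimensional domains with corners. Part I. \emph{SIAM J.
  Math. Anal.} 20 (1989), 74--97.

\bibitem{Hip} R.~Hiptmair. Finite elements in computational
  electromagnetism. \emph{Acta Numer.} 11 (2002), 237--339.

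\bibitem{HKXZ} Q.~Hong, J.~Kraus, J.~Xu, and L.~Zikatanov. A robust
  multigrid method for discontinuous Galerkin discretizations of Stokes and
  linear elasticity equations. \emph{Numer. Math.} 132 (2016), 23--49.

\bibitem{KM} G.~Kanschat and Y.~Mao. Multigrid methods for
  $\Hdiv$-conforming discontinuous Galerkin methods for the Stokes
  equations. \emph{J. Numer. Math.} 23 (2015), 51--66. Our comments refer to
  the version arXiv:1501.06021.

\bibitem{KST} M.~Kapl, G.~Sangalli, and T.~Takacs. A family of $C^1$
  quadrilateral finite elements. arXiv:2005.04251.

\bibitem{KO} R.~B. Kellogg and J.~E. Osborn. A regularity result for the
  Stokes problem in a convex polygon. \emph{J. Funct. Anal.} 21 (1976),
  397--431.

\bibitem{Sch} J.~Sch\"oberl. \emph{Robust multigrid methods for parameter
  dependent problems}. Dissertation, Johannes Kepler Universit\"at Linz,
  1999.

\end{thebibliography}
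\end{document}
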